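# DIMENSION-FREE STRONG REGULARITY OF SMOOTHED SEMIDEFINITE PROGRAMS WITH REDUNDANT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal and dual constraint nondegeneracy characterize strong regularity in semidefinite programming, but they do not bound its Lipschitz constant. We show that a random perturbation can make this constant independent of the dimension. Consider a problem of order $n$ with a well-conditioned strictly feasible primal-dual pair and an arbitrary constraint operator of norm at most one. Put $N=n(n+1)/2$ and append at least $\delta N$ trivial constraints, keeping the total at most $(1-\delta)N$. Then add Gaussian noise of size $\sigma\in[\delta,1]$ to the operator, keeping the pair feasible. For large $n$, with exponentially small failure probability, the resulting problem is strongly regular with Lipschitz constant and inverse radius polynomial in $1/\delta$ alone. For fixed $\delta$, the primal-dual hybrid gradient method therefore solves it to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ passes over the data. The regularity theorem fails without the appended constraints, and it fails for linear programming.

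**Key words.** Semidefinite programming, constraint nondegeneracy, strong regularity, smoothed analysis, Kac-Rice formula, linear convergence

**AMS subject classifications.** 90C22, 90C31, 60B20, 65K05, 68Q25

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with the Frobenius inner product and dimension $N=n(n+1)/2$. A linear operator $A:\mathcal S^n\to\Re^m$, a vector $b\in\Re^m$ and a matrix $C\in\mathcal S^n$ define the semidefinite programming (SDP) problem

$$\min\{\langle C,X\rangle:\ AX=b,\ X\succeq0\}\tag{1.1}$$

and its dual

$$\max\{b^Ty:\ A^*y+S=C,\ S\succeq0\}.\tag{1.2}$$

We call $W=(X,y,S)$ a KKT point of $(A,b,C)$ if

$$AX=b,\quad A^*y+S=C,\quad X\succeq0,\quad S\succeq0,\quad XS=0.\tag{1.3}$$

Chan and Sun [7] proved that a KKT point is strongly regular in the sense of Robinson [16] exactly when it is primal and dual constraint nondegenerate. These conditions are generic [1], and they imply local linear convergence of the alternating direction method of multipliers (ADMM) [10]. However, these results leave the constants unspecified, and for a large problem the constants determine the cost of an accurate solution. This leads us to the following question.

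*How strongly regular is a large SDP problem after its constraints have been slightly perturbed?*

We use the smoothed analysis of Spielman and Teng [18], with a perturbation that preserves feasibility as in Todd's random linear programs [20]. Given an operator $\bar A$ and positive definite matrices $X_0,S_0$, let

$$A=\bar A+\frac{\sigma}{\sqrt N}\,\Gamma,\qquad b=AX_0,\qquad C=S_0,\tag{1.4}$$

where $\Gamma$ has independent standard Gaussian entries in orthonormal coordinates. The noise has operator norm of order $\sigma$. Fix $\delta\in(0,1/2]$. Our assumptions are:

- **(A1)** $\|\bar A\|\le1$, $\ \delta\le\sigma\le1$, and $\delta N\le m\le(1-\delta)N$.
- **(A2)** $\|X_0\|,\|S_0\|\le1$ and $X_0,S_0\succeq\delta I/\sqrt n$.
- **(A3)** $\operatorname{rank}\bar A\le m-\delta N$.

Every primal and dual strictly feasible problem with at most $(1-2\delta)N-1$ constraints has such a representation $(\bar A,\bar AX_0,S_0)$. A congruence and a scaling move a central point to $X_0=S_0=I/\sqrt n$. One then orthonormalizes the constraints and appends $\lceil\delta N\rceil$ copies of the equation $0=0$. The noise is measured in these coordinates, and it turns the appended equations into real constraints.

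Our first objective is to prove that, under (A1)–(A3), the answer to the question does not depend on $n$. Theorem 4.6 gives a number $K$, polynomial in $1/\delta$, with the following property. For $n\ge K$, with probability at least $1-e^{-n^2/K}$, the KKT point is unique and is a $K$-Lipschitz function of the right-hand side and the cost on a ball of radius $1/K$. No uniqueness, nondegeneracy or strict complementarity is required of the unperturbed problem.

Our second objective is algorithmic. On the same event, ADMM and the primal-dual hybrid gradient method (PDHG) converge linearly from the first iteration, at a rate independent of $n$ (Theorem 5.1). For fixed $\delta$, PDHG reaches accuracy $\varepsilon$ in $O(n^4\log(1/\varepsilon))$ operations, which is linear in the size of the perturbed input up to the logarithm. For comparison, the worst-case bound in [17] for $m=\Theta(n^2)$ is $n^{9/2+o(1)}$, up to logarithms.

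Three further results delimit the theorem. If the unperturbed problem has $\Theta(n^2)$ orthonormal constraints and a bounded solution, then small noise and a small proportion of appended constraints change its optimal value only slightly. Without (A3) the theorem is false. For linear programming, the Lipschitz constant is at least $\sqrt m/2$ with high probability, even for a purely Gaussian operator.

The closest earlier results that we know are the following. Local linear convergence of ADMM and PDHG, with constants depending on the instance, is proved in [8, 10, 12, 13]. Ding and Udell [9] quantify conditioning under strict complementarity. Our bounds do not involve the smallest eigenvalue of $X+S$. Xiong [22] gives iteration bounds polynomial in the dimension for restarted PDHG on random linear programs. For random SDP problems, the rank of the solution is studied in [2], and rank and stability under random costs in [23]. Polynomial smoothed complexity of exact feasibility is obtained in [24].

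The main difficulty is that the eigenspaces of the solution depend on $\Gamma$, so one cannot treat $A$ as a fresh random operator on them. We resolve this by a Kac-Rice computation that compares the joint law of the solution and the operator with Tikhonov-regularized versions of the unperturbed problem. Regularized comparison problems are familiar from the convex Gaussian min-max theorem [19], and the Kac-Rice formula is applied to smooth empirical risks in [3]. The comparison proved here allows an arbitrary mean $\bar A$ and the nonsmooth system (1.3).

Section 2 makes the theorem of Chan and Sun quantitative. Section 3 proves the comparison, and Section 4 proves the main theorem. Section 5 treats the algorithms, Section 6 contains the three delimiting results, and Section 7 concludes.

## 2. Moduli of Constraint Nondegeneracy

We write $\|\cdot\|$ for Euclidean and Frobenius norms and for the induced norms of linear operators. The spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_*$. Thus $\|MH\|_*\le\|M\|\|H\|$ and $\|H\|_*\le\sqrt n\|H\|$. Let $\Pi$ be the metric projector onto the positive semidefinite cone, and put $t(r)=r(r+1)/2$.

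**DEFINITION 2.1.** *For $W=(X,y,S)$, let*

$$\nu_P(X)=\min_{\|w\|=1}\|XA^*w\|_*,\qquad \nu_D(S)=\min_{H\in\mathcal S^n,\ \|H\|=1}\big(\|AH\|+\|SH\|_*\big),$$

*and $\nu(W)=\min\{\nu_P(X),\nu_D(S)\}$.*

Taking orthogonal complements in [7, (3.4) and (3.6)] shows that $\nu_P(X)>0$ is primal constraint nondegeneracy and $\nu_D(S)>0$ is dual constraint nondegeneracy. Hence, by [7, Theorem 3.11], a KKT point $W$ is strongly regular if and only if $\nu(W)>0$. In that case it persists, and varies continuously, under small changes of $(b,C)$. If $\|A\|\le4$, the function $\nu$ is $4$-Lipschitz.

**LEMMA 2.2.** *Let $\|A\|\le4$, and let $W,W'$ be KKT points of $(A,b,C)$ and $(A,b',C')$. Suppose that their norms are at most $R$, where $R\ge1$, and that $\nu(W)\ge\nu>0$. Then*

$$\|W'-W\|\le5(1+R/\nu)^2\,\|(b'-b,C'-C)\|.$$

*Proof.* Let $\Delta$ denote primed minus unprimed quantities. Put $e=\|(\Delta X,\Delta y)\|$ and $\rho=\|(\Delta b,\Delta C)\|$. By (1.3),

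$$0\le\langle S,X'\rangle+\langle X,S'\rangle=\langle\Delta b,\Delta y\rangle-\langle\Delta C,\Delta X\rangle\le e\rho.\tag{2.1}$$

Apply Hölder's inequality for Schatten norms, with exponents $4,2,4$, to $SX'=S^{1/2}(S^{1/2}X'^{1/2})X'^{1/2}$. It gives $\|SX'\|_*\le R\langle S,X'\rangle^{1/2}$, and the same argument applies to $XS'$. Since $S\Delta X=SX'$ and $XA^*\Delta y=X\Delta C-XS'$,

$$\nu\|\Delta X\|\le\|\Delta b\|+R\langle S,X'\rangle^{1/2},\qquad \nu\|\Delta y\|\le R\|\Delta C\|+R\langle X,S'\rangle^{1/2}.$$

Therefore

$$\nu e\le R\rho+R\sqrt{e\rho}\le R\rho+\nu e/2+R^2\rho/(2\nu),$$

so that $e\le(2R/\nu+R^2/\nu^2)\rho$. Finally, $\|\Delta S\|\le\rho+4e$. □

**PROPOSITION 2.3.** *Let $\|A\|\le4$, and let $W$ be a KKT point of $(A,b,C)$ with $\|W\|\le R$ and $\nu(W)\ge\nu$, where $0<\nu\le1\le R$. Put $L=5(1+4R/\nu)^2$. For every $(b',C')$ within distance $\nu/(16L)$ of $(b,C)$, the problem $(A,b',C')$ has exactly one KKT point $W'$. It satisfies $\|W'\|\le2R$ and $\nu(W')\ge\nu/2$, and it is an $L$-Lipschitz function of $(b',C')$.*

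*Proof.* Let $\mathcal U$ be the closed ball of radius $\nu/8$ about $W$. Its points have norm at most $2R$ and modulus at least $\nu/2$. By Lemma 2.2, the distance between two KKT points in $\mathcal U$ is at most $L$ times the distance between their data.

Consider the set of data in the stated ball that have a KKT point in $\mathcal U$. It is nonempty, and it is closed by compactness. Each such KKT point lies within $\nu/16$ of $W$ and is strongly regular, so the set is also relatively open. Hence it is the whole ball. Uniqueness follows because the KKT points of a problem form a convex set and $W'$ is isolated in it. □

Counting dimensions shows that $\nu(W)>0$ requires $t(\dim\ker S)\le m$ and $t(\dim\ker X)\le N-m$. These are the rank inequalities of [1, 15]. We shall need a robust version.

**DEFINITION 2.4.** *Let $r_X$ and $r_S$ be the numbers of eigenvalues of $X$ and $S$ smaller than $\eta/\sqrt n$. The pair $(X,S)$ has margin $\eta$ if*

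$$t(r_S)\le m-\eta N\quad\text{and}\quad t(r_X)\le N-m-\eta N.$$

Margin $\eta$ implies every smaller margin. Since $N-t(r)\le n(n-r)$, we also have

$$t(r)\le(1-\delta)N\ \Longrightarrow\ n-r\ge\delta n/2.\tag{2.2}$$

## 3. Comparison with Regularized Problems

In Sections 3–5 we assume (A1)–(A3) and put $s=\sigma^2/N$. The letter $\kappa$ denotes absolute constants. A positive number is *controlled* if it depends only on $\delta$ and lies in $[\delta^\kappa,\delta^{-\kappa}]$. The letters $c$ and $K$ denote controlled numbers, which may change from line to line. We always assume that $n$ exceeds a suitable controlled number.

We shall often use Gaussian concentration [4]: an $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb E e^{x(f-\mathbb Ef)}\le e^{x^2L^2/2}$ for all real $x$.

It is convenient to study first the *auxiliary problem* $(A,b',C')$, where

$$(b',C')=(b,C)+\frac{\sqrt s}{N}(g,G)\tag{3.1}$$

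and $g\in\Re^m$, $G\in\mathcal S^n$ are standard Gaussian, independent of each other and of $\Gamma$. Proposition 2.3 will remove this extra perturbation.

To $z=(Z,y)\in\mathcal S^n\times\Re^m$ we associate $X=\Pi(Z)$, $S=\Pi(-Z)$ and $u=X-X_0$. The KKT points of the auxiliary problem correspond to the solutions of

$$T_A(z):=(Au,\ A^*y+S-S_0)=\frac{\sqrt s}{N}(g,G).\tag{3.2}$$

Suppose that $Z$ has nonzero eigenvalues $x_1,\dots,x_n$. By Löwner's formula [7, (2.10)], $V=\Pi'(Z)$ is diagonal in the orthonormal basis of $\mathcal S^n$ formed from symmetrized products of eigenvectors of $Z$. Its diagonal entries $v_1,\dots,v_N$ are the numbers

$$\frac{\max(x_i,0)+\max(x_j,0)}{|x_i|+|x_j|},\qquad i\le j.\tag{3.3}$$

We express operators in this basis. For $B\subseteq\{1,\dots,N\}$, let $A_B$ be the corresponding column submatrix, and put $w_B=\prod_{l\in B}v_l\prod_{l\notin B}(1-v_l)$. Then

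$$J(z,A):=|\det T_A'(z)|=\sum_{|B|=m}w_B(\det A_B)^2.\tag{3.4}$$

Indeed, for a diagonal $V$ with entries in $[0,1)$, a Schur complement gives $\det(I-V)\det(AV(I-V)^{-1}A^*)$. The Cauchy-Binet formula and continuity in $V$ yield (3.4).

Next we define the comparison problems. For a positive vector $\theta=(\alpha,\beta,\lambda,\mu)$, consider

$$\Phi_\theta(z):=(\bar Au+\mu y,\ \bar A^*y+S-S_0-\lambda u)=\sqrt s(\alpha g,\beta G).\tag{3.5}$$

Put $\mathcal H=\lambda I+\bar A^*\bar A/\mu$. Eliminating $y$ gives

$$\Psi(Z):=\mathcal H\Pi(Z)-\Pi(-Z)=\mathcal HX_0-S_0+\sqrt s\,(\alpha\bar A^*g/\mu-\beta G).\tag{3.6}$$

The map $\Psi$ is onto, since $\Psi(Z)=\Xi$ is the optimality condition for minimizing $\frac12\langle X,\mathcal HX\rangle-\langle\Xi,X\rangle$ over $X\succeq0$. Differences of complementary pairs satisfy $\langle\Delta X,\Delta S\rangle\le0$, which gives $\lambda\|\Delta X\|\le\|\Delta\Psi\|$. Thus $\Psi^{-1}$ exists and has Lipschitz constant at most $1+(1+\|\mathcal H\|)/\lambda$.

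Consequently, (3.5) has a unique solution $z_\theta=(Z_\theta,y_\theta)$. If $\varphi_\theta$ is the density of $\sqrt s(\alpha g,\beta G)$, then $z_\theta$ has density

$$q_\theta(z)=\varphi_\theta(\Phi_\theta(z))\,\mu^m\det(I-V+\mathcal HV).$$

Let $\pi_\theta(Z)$ be the coefficient of $x^m$ in

$$\frac{\det(I-V+x\mathcal HV)}{\det(I-V+\mathcal HV)}.\tag{3.7}$$

The numerator equals $\sum_Bx^{|B|}w_B\det\mathcal H_{BB}$. Hence $0\le\pi_\theta\le1$ and

$$q_\theta(z)\pi_\theta(Z)=\varphi_\theta(\Phi_\theta(z))\sum_{|B|=m}w_B\det(\lambda\mu I+\bar A_B^T\bar A_B).\tag{3.8}$$

To connect (3.4) and (3.8) we need a moment estimate. Let $e_j(\cdot)$ be the $j$th elementary symmetric function of the eigenvalues of a matrix.

**LEMMA 3.1.** *Let $M$ be an $m\times m$ matrix and let $Y$ be a standard Gaussian matrix of the same size. Then*

$$D_s(M):=\mathbb E\det(M+\sqrt sY)^2=\sum_{j=0}^mj!\,s^je_{m-j}(M^TM)$$

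*and $\big(\mathbb E\det(M+\sqrt sY)^4\big)^{1/2}\le e^{3m^{2/3}}D_s(M)$.*

*Proof.* Expand the determinant in complementary minors of $M$ and $Y$. Distinct minors of $Y$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. This proves the identity, for every $s>0$.

Put $a=sm^{1/3}$, $s'=sm^{-1/3}$, $\widetilde M=M+\sqrt sY$ and $f(Y)=\log\det(aI+\widetilde M^T\widetilde M)$. The singular values of $\nabla f$ are at most $\sqrt{s/a}$, so $f$ is $m^{1/3}$-Lipschitz. Concentration and Jensen's inequality give

$$\big(\mathbb E(\det\widetilde M)^4\big)^{1/2}\le(\mathbb Ee^{2f})^{1/2}\le e^{m^{2/3}}\mathbb Ee^f.$$

Since $a^j\le e^{a/s'}j!\,s'^j$, we have $e^f\le e^{m^{2/3}}D_{s'}(\widetilde M)$. Finally,

$$\mathbb ED_{s'}(\widetilde M)=D_{s+s'}(M)\le(1+s'/s)^mD_s(M)\le e^{m^{2/3}}D_s(M).\qquad\square$$

Fix a controlled $R\ge2$. Let $\mathcal D$ be the set of $z=(Z,y)$ such that $Z$ is nonsingular, has at least $\delta n/2$ eigenvalues of each sign, and

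$$\|Z\|,\|y\|\le R,\qquad\|u\|,\|y\|\ge1/R.$$

Let $P_y$ and $P_u$ be the orthogonal projectors onto $y^\perp$ and $u^\perp$.

**THEOREM 3.2.** *There is a controlled $K_0$ with the following property. Let $\mathcal B$ be a Borel set of pairs $(z,A)$ with $z\in\mathcal D$ and $\|A-\bar A\|\le3$. Let $\varrho$ be a nonnegative Borel function, zero outside $\mathcal D$, such that*

$$\mathbb P\{(z,M+\sqrt sP_y\Gamma P_u)\in\mathcal B\}\le\varrho(z)$$

*for every fixed $z$ and every fixed operator $M$. Then the probability that (3.2) has a solution $z$ with $(z,A)\in\mathcal B$ is at most*

$$e^{4N^{2/3}}\sup_{\theta\in[1/K_0,K_0]^4}\mathbb E\big[\pi_\theta(Z_\theta)\,\varrho(z_\theta)^{1/2}\big].$$

*Proof.* Let $\varphi$ be the density of the right-hand side of (3.2). Apply the area formula to the Lipschitz map $T_A$, and then average over $A$. The probability in question is at most

$$\int_{\mathcal D}\mathbb E\big[\mathbf 1_{\mathcal B}\,\varphi(T_A(z))\,J\big]\,dz=\int_{\mathcal D}\psi(z)\,\mathbb E_z[\mathbf 1_{\mathcal B}J]\,dz.\tag{3.9}$$

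Here $\psi(z)=\mathbb E\varphi(T_A(z))$, and $\mathbb E_z$ refers to the law of $A$ reweighted by $\varphi(T_A(z))/\psi(z)$. We fix $z\in\mathcal D$ and bound the two factors.

*The determinant.* Put $\Gamma^\circ=P_y\Gamma P_u$ and $M=A-\sqrt s\,\Gamma^\circ$. The weight depends only on $M$. Under the reweighted law, $\Gamma^\circ$ therefore keeps its distribution and remains independent of $M$. Moreover, $\operatorname{rank}(M-\bar A)\le2$, and $\|M\|\le7$ whenever $(z,A)\in\mathcal B$. We condition on an $M$ with $\|M\|\le7$.

Adding two independent centered Gaussian matrices of rank one to $\Gamma^\circ$ restores a full standard Gaussian matrix. A determinant is affine in each of these two additions. By Jensen's inequality, they do not decrease the fourth moment of $\det A_B$. Thus (3.4), the Cauchy-Schwarz inequality and Lemma 3.1 give

$$\mathbb E_z[\mathbf 1_{\mathcal B}J\mid M]\le\varrho(z)^{1/2}e^{3N^{2/3}}\sum_{|B|=m}w_B\sum_{j=0}^m j!\,s^je_{m-j}(M_B^TM_B).$$

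By (A3), the terms with $j<\delta N-2$ vanish. For the others, put $i=j+1$, so that $c\le si\le1$. We have

$$j!\,s^je_{m-j}(M_B^TM_B)\le\frac{i!}{i^i}\det(siI+M_B^TM_B)\le K\sqrt N\,e^{-i}\det(siI+\bar A_B^T\bar A_B).$$

The last step uses Stirling's formula and the interlacing of singular values under a perturbation of rank two, which costs at most the factor $(1+49/(si))^2$. Hence

$$\mathbb E_z[\mathbf 1_{\mathcal B}J]\le K\sqrt N\,e^{3N^{2/3}}\varrho(z)^{1/2}\sum_{\delta N-1\le i\le m+1}e^{-i}\sum_{|B|=m}w_B\det(siI+\bar A_B^T\bar A_B).\tag{3.10}$$

*The density.* Put $\alpha^2=\|u\|^2+N^{-2}$ and $\beta^2=\|y\|^2+N^{-2}$. The number $\psi(z)$ is the density at zero of a Gaussian vector with mean $a=T_{\bar A}(z)$ and covariance $s\Sigma$. Viewing $u$ as a vector in $\Re^N$,

$$\Sigma=\begin{bmatrix}\alpha^2I_m&yu^T\\uy^T&\beta^2I_N\end{bmatrix},\qquad \det\Sigma=\alpha^{2m}\beta^{2N}\Big(1-\frac{\|u\|^2\|y\|^2}{\alpha^2\beta^2}\Big)\ge\frac{\alpha^{2m}\beta^{2N}}{(\alpha N)^2}.$$

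For each $i$ in (3.10), let $\lambda,\mu$ be the unique positive solution of

$$\lambda\mu=si,\qquad\lambda\alpha^2-\mu\|y\|^2=\langle\bar Au,y\rangle.\tag{3.11}$$

The numbers $\lambda\alpha^2$ and $\mu\|y\|^2$ have product in $[c,K]$ and differ by at most $K$. So $\theta_i(z):=(\alpha,\beta,\lambda,\mu)$ lies in a box $[1/K_0,K_0]^4$ with $K_0$ controlled.

Define $\zeta=(\zeta_1,\zeta_2)$ by $\Phi_{\theta_i(z)}(z)=(\alpha^2\zeta_1,\beta^2\zeta_2)$. The second equation in (3.11) says that $\langle\zeta_1,y\rangle=\lambda$. Therefore

$$\begin{aligned}a^T\Sigma^{-1}a&\ge2\langle a,\zeta\rangle-\zeta^T\Sigma\zeta\\&=\alpha^2\|\zeta_1\|^2+\beta^2\|\zeta_2\|^2-2\mu\langle\zeta_1,y\rangle+2\big(\lambda-\langle\zeta_1,y\rangle\big)\langle\zeta_2,u\rangle\\&=\alpha^2\|\zeta_1\|^2+\beta^2\|\zeta_2\|^2-2si.\end{aligned}$$

It follows that

$$\psi(z)\le\alpha N\,e^{i}\,\varphi_{\theta_i(z)}\big(\Phi_{\theta_i(z)}(z)\big).\tag{3.12}$$

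*Integration.* The factors $e^{-i}$ and $e^i$ in (3.10) and (3.12) cancel. By (3.8), the integrand in (3.9) is at most

$$KN^2e^{3N^{2/3}}\varrho(z)^{1/2}\sum_iq_{\theta_i(z)}(z)\,\pi_{\theta_i(z)}(Z).$$

For $z\in\mathcal D$, the expression (3.8) either vanishes for all $\theta$ or has a logarithm that is $KN$-Lipschitz in $\theta$ on the box. Rounding $\theta_i(z)$ to a fixed grid of mesh $N^{-2}$ thus changes it by a factor of at most $2$. The grid has at most $N^9$ points, and there are at most $N$ values of $i$. We sum over the grid, integrate, and absorb the polynomial factors in $e^{N^{2/3}}$. □

Assumption (A3) has served only to keep $\lambda\mu$ away from zero. It will not be used in any other way.

## 4. Dimension-Free Strong Regularity

We first show that a smoothed operator is well behaved on any fixed face satisfying a rank inequality with room to spare. The next lemma is a version of an estimate of Bürgisser and Cucker [5].

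**LEMMA 4.1.** *Let $M$ be a fixed $p_1\times p_2$ matrix with $p_2+\eta N/2\le p_1\le N$, and let $Y$ be standard Gaussian. If $h=\eta N/4\ge1$, then for all $x>0$,*

$$\mathbb P\{\sigma_{\min}(M+\sqrt sY)\le x\}\le\big(\kappa x/(\sigma\eta)\big)^h.$$

*Proof.* Put $B=M+\sqrt sY$. For a fixed unit vector $v$,

$$\langle v,(B^TB)^{-1}v\rangle^{-1/2}=\operatorname{dist}(Bv,B(v^\perp)).$$

Given $B$ on $v^\perp$, this distance is the norm of a shifted Gaussian vector of covariance $sI$ in dimension $p_1-p_2+1\ge2h$. Its negative moments are largest when the shift is zero. Hence $\mathbb E\langle v,(B^TB)^{-1}v\rangle^{h/2}\le(\kappa/(sh))^{h/2}$.

Now average over a uniform unit vector $v$. For each unit vector $v_0$, we have $\mathbb E|\langle v,v_0\rangle|^h\ge(h/(\kappa N))^{h/2}$. Taking for $v_0$ the last right singular vector of $B$ gives $\mathbb E\sigma_{\min}(B)^{-h}\le(\kappa N/(\sigma h))^h$. Markov's inequality completes the proof. □

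The following is a nuclear norm estimate of the type introduced by Kashin [14]. It allows for the two directions in which Theorem 3.2 leaves no randomness.

**LEMMA 4.2.** *For each controlled $\eta\le\delta$ there is a controlled $\xi\le\eta$ with the following property. Fix an operator $M$, elements $u\in\mathcal S^n$ and $y\in\Re^m$ (possibly zero), and an orthogonal projector $P$ of $\Re^n$ with kernel of dimension $r$. Let $A=M+\sqrt sP_y\Gamma P_u$. Outside an event of probability $e^{-\eta N}$, the bound $\|A\|\le4$ implies both of the following.*

(i) *If $t(r)\le m-\eta N$, then every unit $H\in\mathcal S^n$ with $\|AH\|+\|PH\|_*/\sqrt n\le\xi$ satisfies $\operatorname{dist}(H,\Re u)\le\eta$.*

(ii) *If $t(r)\le N-m-\eta N$, then every unit $w\in\Re^m$ with $\|PA^*w\|_*/\sqrt n\le\xi$ satisfies $\operatorname{dist}(w,\Re y)\le\eta$.*

*Proof.* Let $p=\lfloor\eta n/64\rfloor$. Choose a $\xi$-net, in the spectral norm, of the $n\times p$ matrices with orthonormal columns. It can be taken to have at most $(3/\xi)^{np}\le(3/\xi)^{\eta N/32}$ elements. For $U$ in the net, put

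$$\mathcal L_U=\{H\in\mathcal S^n:PH=0\}+\{UYU^T:Y\in\mathcal S^p\}+\Re u+\Re M^*y.$$

Then $\dim\mathcal L_U\le t(r)+\eta N/4$.

For $H\in\mathcal S^n$, the matrix $H_1=H-(I-P)H(I-P)$ satisfies $\|H_1\|\le\|H\|$ and $\|H_1\|_*\le2\|PH\|_*$. Keeping its $p$ eigenvalues of largest modulus causes an error of at most $\|H_1\|_*/\sqrt p$. So, for some $U$ in the net,

$$\operatorname{dist}(H,\mathcal L_U)\le2\|PH\|_*/\sqrt p+2\xi\|H\|.\tag{4.1}$$

For $H$ as in (i), or $H=A^*w$ with $w$ as in (ii), the right-hand side is at most $\kappa\xi/\sqrt\eta$.

In case (i), restrict $A$ to $\mathcal L_U\cap u^\perp$ and project its values onto $\{y,Mu\}^\perp$. In case (ii), restrict $A^*$ to $y^\perp$ and project its values onto $\mathcal L_U^\perp$. Each of these maps satisfies the hypotheses of Lemma 4.1. All of them therefore have least singular value at least $\sqrt\xi$, except with probability

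$$2(3/\xi)^{\eta N/32}\big(\kappa\sqrt\xi/(\delta\eta)\big)^{\eta N/4}.$$

This is at most $e^{-\eta N}$ for a sufficiently small controlled $\xi$.

The two projections annihilate $Au=Mu$ and $A^*y=M^*y$, respectively. In the two cases we thus have

$$\|AH'\|\ge\sqrt\xi\operatorname{dist}(H',\Re u)\ \ (H'\in\mathcal L_U),\qquad \operatorname{dist}(A^*w,\mathcal L_U)\ge\sqrt\xi\operatorname{dist}(w,\Re y).$$

Together with (4.1) and $\|A\|\le4$, these inequalities bound the distances in (i) and (ii) by $\kappa\sqrt{\xi/\eta}$. We choose $\xi$ small enough that this is at most $\eta$. □

We now fix the number $R$ in the definition of $\mathcal D$.

**LEMMA 4.3.** *There is a controlled $R$ such that, with probability at least $1-e^{-cN}$,*

$$\|A-\bar A\|\le3,\qquad\|(b'-b,C'-C)\|\le2/N,\qquad C'\succeq\delta I/(2\sqrt n),$$

*equation (3.2) is solvable, and all its solutions lie in $\mathcal D$.*

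*Proof.* The first two bounds follow from $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt N$ and concentration. The third follows from the second. Lemma 4.2 with $M=\bar A$, $u=0$, $y=0$, $P=I$ and $\eta=\delta$ gives

$$\|AH\|+\|H\|_*/\sqrt n\ge c\|H\|,\qquad\|A^*w\|\ge\|A^*w\|_*/\sqrt n\ge c\|w\|\tag{4.2}$$

for all $H$ and $w$. Thus $X_0'=X_0+A^\dagger(b'-b)$ is within $K/N$ of $X_0$, and $X_0'\succeq\delta I/(2\sqrt n)$. The auxiliary problem and its dual are therefore strictly feasible, and a KKT point exists.

At every KKT point, $\langle X-X_0',S-C'\rangle=0$. Hence

$$\frac{\delta}{2\sqrt n}(\operatorname{tr}X+\operatorname{tr}S)\le\langle X,C'\rangle+\langle X_0',S\rangle=\langle X_0',C'\rangle\le4.$$

Applying (4.2) to $H=X$ and $w=y$ gives $\|X\|,\|y\|\le K$, and then $\|S\|\le K$.

By the area formula, $T_A$ maps the set where $Z$ is singular or $J=0$ to a null set. Almost surely, then, every solution has $Z$ nonsingular and $J\ne0$. Let $r=\operatorname{rank}X$. By (3.3), exactly $t(r)$ of the $v_l$ equal $1$ and $t(n-r)$ equal $0$. Since some $w_B$ with $|B|=m$ is positive, $t(r)\le m$ and $t(n-r)\le N-m$. By (2.2), both $r$ and $n-r$ are at least $\delta n/2$.

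Compressing $u$ to $\ker X$ and using (A2) now gives $\|u\|\ge\delta\sqrt{\delta/2}$. The same bound holds for $\|S-S_0\|$. Since $\|S-S_0\|\le4\|y\|+2/N$, we obtain $\|y\|\ge c$. □

It remains to show that the solution has a margin. The first step is that the comparison problems have few eigenvalues near zero.

**LEMMA 4.4.** *For each controlled $\eta<1$ there are controlled $\omega$ and $c$ such that, for every $\theta\in[1/K_0,K_0]^4$,*

$$\mathbb P\{Z_\theta\text{ has more than }\eta n\text{ eigenvalues of modulus at most }\omega/\sqrt n\}\le e^{-cN}.$$

*Proof.* Condition on $g$ and change the sign of $G$. By (3.6), $Z=Z_\theta$ equals $\Psi^{-1}(\Xi+\tau G)$, where $\Xi$ is fixed and $\tau=\beta\sqrt s$.

Let $f$ be the projection of $\Re$ onto $[-2\omega/\sqrt n,2\omega/\sqrt n]$, extended to a spectral matrix function. Then $\|f(Z)\|\le2\omega$. Gaussian integration by parts gives

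$$\tau\,\mathbb E\operatorname{tr}\big[f'(Z)(I-V+\mathcal HV)^{-1}\big]=\mathbb E\langle G,f(Z)\rangle\le2\omega\sqrt N.\tag{4.3}$$

The derivatives exist almost surely, because $Z$ has a density.

Let $k$ be the number of eigenvalues of $Z$ in the interval above. The operator $f'(Z)$ is diagonal in the same basis as $V$. Its entries are divided differences of $f$, so they are nonnegative and at least $t(k)$ of them equal $1$.

Put $\Lambda=\max\{1,\|\mathcal H\|\}$. We claim that every diagonal entry of $(I-V+\mathcal HV)^{-1}$ is at least $1/\Lambda$. If all $v_l$ are positive, this matrix is $V^{-1}(V^{-1}-I+\mathcal H)^{-1}$. Its $l$th diagonal entry is at least $1/(1-v_l+\Lambda v_l)\ge1/\Lambda$. The general case follows by continuity.

Thus (4.3) implies $\mathbb Et(k)\le K\omega N$. Choose a controlled $\omega$ for which $\mathbb Ek\le\eta n/2$. Let $h(x)$ equal $1$ for $|x|\le\omega/\sqrt n$, equal $0$ for $|x|\ge2\omega/\sqrt n$, and be linear in between. Then $\operatorname{tr}h(Z)$ bounds the number of eigenvalues in the statement and has mean at most $\eta n/2$. It is $(n/\omega)$-Lipschitz in $Z$, hence $K$-Lipschitz in $G$. Concentration proves the lemma. □

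The next proposition uses the curvature of the semidefinite cone. For the nonnegative orthant, the derivative of the projector has only the eigenvalues $0$ and $1$. Here a fixed proportion of the numbers (3.3) stay away from both.

**PROPOSITION 4.5.** *There is a controlled $\eta$ such that, with probability at least $1-e^{-cN}$, every solution of (3.2) has margin $\eta$.*

*Proof.* Fix $\theta$ in the box and $z\in\mathcal D$, and put $r=\operatorname{rank}X$. Let $p_1,\dots,p_N$ be the generalized eigenvalues of $V^{1/2}\mathcal HV^{1/2}$ relative to the positive definite operator $I-V+V^{1/2}\mathcal HV^{1/2}$. The polynomial (3.7) equals $\prod_l(1-p_l+xp_l)$. So $\pi_\theta(Z)$ is the probability that a sum of independent Bernoulli variables with means $p_l$ equals $m$. Hoeffding's inequality gives

$$\pi_\theta(Z)\le\exp\Big(-\frac2N\Big(\sum_lp_l-m\Big)^2\Big).\tag{4.4}$$

Let $\Lambda=\max\{1,\|\mathcal H\|\}$. When the $p_l$ and $v_l$ are arranged in the same order, the min-max principle gives

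$$\frac{\lambda v_l}{1-v_l+\lambda v_l}\le p_l\le\frac{\Lambda v_l}{1-v_l+\Lambda v_l}.\tag{4.5}$$

Take $\omega_1$ from Lemma 4.4 for the proportion $\delta/8$, and suppose that

(a) $Z$ has at most $\delta n/8$ eigenvalues of modulus at most $\omega_1/\sqrt n$.

Since $\|Z\|\le R$, at most $\delta n/8$ eigenvalues have modulus above $3R/\sqrt{\delta n}$. Thus at least $\delta n/4$ eigenvalues of each sign have modulus between these two thresholds. By (3.3) and (4.5), at least $\delta^2n^2/16$ of the $p_l$ lie in $[c,1-c]$. Also, $t(r)$ of them equal $1$ and $t(n-r)$ equal $0$. For a controlled $c_1<1$, therefore,

$$t(r)+c_1N\le\sum_lp_l\le N-t(n-r)-c_1N.\tag{4.6}$$

Now take $\omega_2$ from Lemma 4.4 for the proportion $c_1/8$, and suppose also that

(b) $Z$ has at most $c_1n/8$ eigenvalues of modulus at most $\omega_2/\sqrt n$.

Put $\eta=\min\{\omega_2,c_1/4\}$. In the notation of Definition 2.4, (b) implies

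$$t(r_S)\le t(r)+c_1N/4,\qquad t(r_X)\le t(n-r)+c_1N/4.$$

If $(X,S)$ does not have margin $\eta$, then (4.6) forces $|\sum_lp_l-m|>c_1N/2$. In that case $\pi_\theta(Z)\le e^{-c_1^2N/2}$ by (4.4).

Apply Theorem 3.2 to the pairs $(z,A)$ for which $z\in\mathcal D$ lacks margin $\eta$ and $\|A-\bar A\|\le3$, taking for $\varrho$ the indicator of this set of $z$. Conditions (a) and (b) each fail for $Z_\theta$ with probability at most $e^{-cN}$. The resulting bound is

$$e^{4N^{2/3}}\big(2e^{-cN}+e^{-c_1^2N/2}\big).$$

Together with Lemma 4.3, this proves the proposition. □

We can now prove the main theorem.

**THEOREM 4.6.** *There is an absolute constant $\kappa$ with the following property. Assume (A1)–(A3), let $K=\delta^{-\kappa}$ and $n\ge K$, and define $(A,b,C)$ by (1.4). With probability at least $1-e^{-n^2/K}$, we have $\|A\|\le4$ and the following statements hold.*

(i) *For every $(\tilde b,\tilde C)$ within distance $1/K$ of $(b,C)$, the problem $(A,\tilde b,\tilde C)$ has exactly one KKT point $W(\tilde b,\tilde C)$.*

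(ii) *Each of these points satisfies $\|W\|\le K$ and $\nu(W)\ge1/K$. In particular, it is primal and dual constraint nondegenerate and strongly regular.*

(iii) *The map $W(\cdot,\cdot)$ is $K$-Lipschitz on this ball.*

*Proof.* Decrease the number $\eta$ of Proposition 4.5 so that $\eta\le\delta^2/(50R)$, and take $\xi$ from Lemma 4.2. For $z\in\mathcal D$ with margin $\eta$, let $P_S$ and $P_X$ be the spectral projectors of $S$ and $X$ for the eigenvalues at least $\eta/\sqrt n$. By (2.2), both have rank at least $\delta n/2$.

Let $\mathcal B$ consist of the pairs $(z,A)$, with such a $z$ and with $\|A-\bar A\|\le3$, for which Lemma 4.2(i) fails with $P=P_S$ or Lemma 4.2(ii) fails with $P=P_X$. Here $u$ and $y$ are those associated with $z$. Theorem 3.2 applies with $\varrho=2e^{-\eta N}$ on $\mathcal D$. Combining it with Lemma 4.3 and Proposition 4.5, we find that, with probability at least $1-e^{-cN}$, the auxiliary problem has a solution $z\in\mathcal D$ with margin $\eta$ and $(z,A)\notin\mathcal B$. We claim that its modulus $\nu$ is at least $\eta\xi$.

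Suppose that a unit matrix $H$ satisfies $\|AH\|+\|SH\|_*<\eta\xi$. Since $\|P_SH\|_*\le(\sqrt n/\eta)\|SH\|_*$, statement (i) of Lemma 4.2 gives $\|H-au\|\le\eta$ for some real $a$. As $\|u\|\le2R$, we have $|a|\ge1/(4R)$. On the other hand, $P_SX=0$, so

$$\|P_Su\|_*\ge\operatorname{tr}(P_SX_0)\ge\delta^2\sqrt n/2.$$

It follows that $\delta^2/(8R)\le\|P_S(au)\|_*/\sqrt n\le\xi+\eta\le2\eta$, a contradiction.

Suppose next that a unit vector $w$ satisfies $\|XA^*w\|_*<\eta\xi$. In the same way, $\|w-ay\|\le\eta$ with $|a|\ge1/(2R)$. The matrix $P_XA^*y=P_XC'$ has trace at least $\delta^2\sqrt n/4$. Hence $\delta^2/(8R)\le\xi+4\eta\le5\eta$, again a contradiction.

This proves the claim. Proposition 2.3 now gives (i)–(iii) on a ball of controlled radius about $(b',C')$. Since $\|(b'-b,C'-C)\|\le2/N$, that ball contains the ball of half its radius about $(b,C)$. The conclusion does not involve $(g,G)$, so the probability bound holds over $\Gamma$ alone. □

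**REMARK 4.7.** Since $K$ is polynomial in $1/\delta$, the noise level and the proportion of appended constraints may tend to zero as a small power of $n$. We have not tried to optimize the exponent $\kappa$.

## 5. Linear Convergence of First Order Methods

We consider PDHG [6] with step size $1/8$, and ADMM [21] with unit penalty in its Douglas-Rachford form [13, (4)]. Neither method uses $\delta$, $\sigma$ or $\bar A$.

**Algorithm I (PDHG).** Choose $(X^0,y^0)$ of norm at most $1$. For $k\ge0$, set

$$\begin{aligned}X^{k+1}&=\Pi\big(X^k-(C-A^*y^k)/8\big),\\ y^{k+1}&=y^k+\big(b-A(2X^{k+1}-X^k)\big)/8,\\ S^{k+1}&=C-A^*y^k+8(X^{k+1}-X^k).\end{aligned}$$

**Algorithm II (ADMM).** Let $Q=A^\dagger A$ and

$$F(Z)=A^\dagger(A\Pi(Z)-b)+(I-Q)(C-\Pi(-Z)).$$

Choose $Z^0$ of norm at most $1$, and set $Z^{k+1}=Z^k-F(Z^k)$. Put $X^k=\Pi(Z^k)$, $S^k=\Pi(-Z^k)$ and $y^k=(A^*)^\dagger(C-S^k)$.

**THEOREM 5.1.** *Under the assumptions and on the event of Theorem 4.6, let $W^*$ be the KKT point of $(A,b,C)$. There is a number $K_1=\delta^{-\kappa_1}$, with $\kappa_1$ absolute, such that the iterates $W^k=(X^k,y^k,S^k)$ of either algorithm satisfy*

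$$\|W^k-W^*\|\le K_1(1-1/K_1)^k\qquad\text{for all }k\ge1.$$

*Proof.* For Algorithm I we use the metric of He and Yuan [11], given by

$$\mathcal M=\begin{bmatrix}8I&A^*\\A&8I\end{bmatrix},\qquad4I\preceq\mathcal M\preceq12I.$$

Put $e^k=(X^k-X^*,y^k-y^*)$ and $d^k=e^{k+1}-e^k$. The updates show that $W^{k+1}$ is a KKT point of $(A,b+\Delta b,C+\Delta C)$, where $(\Delta C,-\Delta b)=\mathcal Md^k$. By (2.1), $\langle e^{k+1},\mathcal Md^k\rangle\le0$. Hence

$$\|e^{k+1}\|_{\mathcal M}^2+\|d^k\|_{\mathcal M}^2\le\|e^k\|_{\mathcal M}^2.\tag{5.1}$$

In particular, all the iterates have norm at most $K$. Lemma 2.2 and Theorem 4.6(ii) then give $\|W^{k+1}-W^*\|\le K\|d^k\|_{\mathcal M}$. Inserting this in (5.1) proves the assertion.

For Algorithm II, the map $2F(Z)-Z$ differs by a constant from $(2Q-I)|Z|$, where $|Z|=\Pi(Z)+\Pi(-Z)$. It is therefore nonexpansive. With $Z^*=X^*-S^*$, this gives

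$$\|Z^{k+1}-Z^*\|^2+\|F(Z^k)\|^2\le\|Z^k-Z^*\|^2.\tag{5.2}$$

The bounds on $\nu_P(X^*)$ and $\|X^*\|$ imply $\|A^\dagger\|\le K$, so $\|W^k\|\le K$. Moreover, $W^k$ is a KKT point for data within $4\|F(Z^k)\|$ of $(b,C)$. Lemma 2.2 gives $\|W^k-W^*\|\le K\|F(Z^k)\|$, and (5.2) completes the proof. □

An iteration of Algorithm I needs one product with each of $A$ and $A^*$ and one spectral decomposition. Counting the latter as $O(n^3)$ operations, accuracy $\varepsilon$ costs $O(mN\,K_1\log(K_1/\varepsilon))$ operations. The operator $A$ has $mN$ entries.

## 6. Scope of the Main Theorem

We first check that (1.4) is a small perturbation in terms of the optimal value. The parameter $\gamma$ below is independent of the noise level and of the number of appended constraints.

**PROPOSITION 6.1.** *Let $m\le N$ and $\gamma N\ge2$. Suppose that $\bar A$ has $m-d$ orthonormal rows and $d$ zero rows, where $\gamma N\le m-d\le(1-\gamma)N$. Assume (A2) with $\gamma$ in place of $\delta$, and suppose that $(\bar A,\bar AX_0,S_0)$ has a KKT point with $\|\bar X\|,\|\bar S\|\le1/\gamma$. Then its optimal value $\bar p$ and the optimal value $p$ for (1.4) satisfy*

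$$\mathbb E|p-\bar p|\le K_\gamma\big(\sigma+\sqrt{d/N}\big),$$

*where $K_\gamma$ depends only on $\gamma$.*

*Proof.* Let $Q$ and $\bar Q$ be the projectors onto the ranges of $A^*$ and $\bar A^*$. Since $\bar A(I-Q)=-\sqrt s\,\Gamma(I-Q)$,

$$\mathbb E\operatorname{tr}\bar Q(I-Q)\le\sigma^2N,\qquad\mathbb E\operatorname{tr}Q(I-\bar Q)\le\sigma^2N+d.$$

The law of $Q$ is invariant under conjugation by every orthogonal map that commutes with $\bar Q$. For $\bar u=\bar X-X_0\in\ker\bar Q$, this gives $\mathbb E\|Q\bar u\|^2\le K_\gamma(\sigma^2+d/N)$.

Write $Q\bar u=a\bar u+v$ with $0\le a\le1$ and $v\perp\bar u$. The components of $v$ in the range of $\bar Q$ and in $\ker\bar Q\cap\bar u^\perp$ are rotationally invariant in subspaces of dimension at least $\gamma N/2$. By Jensen's inequality, a standard Gaussian element of any subspace of $\mathcal S^n$ has expected spectral norm at most $\kappa\sqrt n$. Hence $\sqrt n\,\mathbb E\|v\|_2\le K_\gamma\mathbb E\|Q\bar u\|$.

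Put $\vartheta=\min\{1,\sqrt n\|v\|_2/\gamma\}$ and $X=X_0+(1-\vartheta)(I-Q)\bar u$. Then $AX=b$ and $X\succeq\vartheta X_0-(1-\vartheta)v\succeq0$. Therefore

$$p-\bar p\le\|X-\bar X\|\le\|Q\bar u\|+\vartheta\|\bar u\|.$$

The dual objective is $\langle X_0,S_0-S\rangle$. The same argument applied to $\bar S-S_0$, with the projectors replaced by their complements, bounds $\bar p-p$. □

Next we show that Gaussian noise alone does not suffice. Let $n=2r$ and $X_0=S_0=I/\sqrt n$. Let $\bar A$ list the orthonormal coordinates of the leading $r\times r$ block, omitting the coordinate $(1,2)$. Thus $m=t(r)-1$. For small fixed $\sigma$ and large $n$, (A1) and (A2) hold with $\delta=\sigma$, while (A3) fails.

**PROPOSITION 6.2.** *There is an absolute $\sigma_0>0$ such that the following holds for this example whenever $0<\sigma\le\sigma_0$. With probability tending to one as $n\to\infty$, there is a matrix $\tilde C$ with $\|\tilde C-C\|\le(\log n)/n$ for which $(A,b,\tilde C)$ has two KKT points at distance $1/\sqrt n$.*

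*Proof.* Restore the omitted row, with independent noise, to obtain $A_+=\bar A_++\sqrt s\,\Gamma_+$. Identify its target space with $\mathcal S^r$. The map $T_{\bar A_+}$ vanishes at

$$\bar z=(\bar Z,\bar y)=\big(\operatorname{diag}(I_r,-I_r),\ I_r\big)/\sqrt n.$$

The operator $\bar V=\Pi'(\bar Z)$ multiplies the leading, off-diagonal and trailing blocks by $1$, $1/2$ and $0$. Hence $\|T_{\bar A_+}'(\bar z)^{-1}\|\le2$.

Let $\mathcal K=\{Z:\|Z-\bar Z\|_2\le\eta_0/\sqrt n\}$, where $\eta_0\le1/4$. On $\mathcal K$,

$$\Pi'(Z)H=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}\zeta\,(\zeta I-\sqrt nZ)^{-1}H(\zeta I-\sqrt nZ)^{-1}\,d\zeta.$$

By the resolvent identity, we can choose an absolute $\eta_0$ for which $\|\Pi'(Z)-\bar V\|\le1/20$ on $\mathcal K$.

We modify $T_{A_+}$ in two ways. First, writing $S=\Pi(Z)-Z$, we replace $\Pi(Z)$ by $\bar VZ+(\Pi-\bar V)(\Pi_{\mathcal K}Z)$, where $\Pi_{\mathcal K}$ is the metric projector onto $\mathcal K$. This changes nothing on $\mathcal K$. Second, we replace $\sqrt s\,\Gamma_+$ by its Euclidean projection onto the operators of norm at most $3\sigma$. This changes nothing outside an event of probability $e^{-N/2}$.

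For small $\sigma$, the modified map differs from the linear map $T_{\bar A_+}'(\bar z)$ by a $1/4$-Lipschitz map. By the contraction principle, it has a unique zero $z=(Z,y)$. This zero satisfies $\|z-\bar z\|\le\kappa\sigma$ and is a $\kappa\sqrt s$-Lipschitz function of $\Gamma_+$.

The law of $z$ is invariant under block diagonal orthogonal conjugation. So $\mathbb Ey$ is a multiple of $I_r$, and $\mathbb EZ$ is block diagonal with two scalar blocks. In particular, $\|\mathbb EZ-\bar Z\|_2\le\kappa\sigma/\sqrt n$. Apply concentration to $x^TZx$, with $x$ ranging over a $1/4$-net of the unit sphere having at most $9^n$ points. It gives $\|Z-\mathbb EZ\|_2\le\kappa\sqrt{sn}\le\kappa\sigma/\sqrt n$ with probability tending to one. For small $\sigma_0$, we conclude that $Z\in\mathcal K$ and $T_{A_+}(z)=0$.

The multiplier of the restored row has mean zero. By concentration, its modulus is at most $(\log n)/(4n)$ with probability tending to one. Moving its term into the cost gives a matrix $\tilde C$ as in the statement, and a KKT point of $(A,b,\tilde C)$ with $X=\Pi(Z)$.

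This $X$ has rank $r$, and its positive eigenvalues are at least $3/(4\sqrt n)$. Since $t(r)>m$, there is a unit matrix $H$ with $AH=0$ whose range lies in that of $X$. Replacing $X$ by $X\pm H/(2\sqrt n)$ gives the two KKT points. □

Thus Theorem 4.6(i) fails in this example, and an error bound of the form in Lemma 2.2 needs a constant of at least $\sqrt n/(2\log n)$.

Finally, the semidefinite cone cannot be replaced by the orthant, even when $\bar A=0$ and $\sigma=1$.

**PROPOSITION 6.3.** *Let $A=\Gamma/\sqrt N\in\Re^{m\times N}$ with $m\le N$. With probability at least $1-e^{-N}$, the following holds. If the KKT point of $\min\{c^Tx:Ax=b,\ x\ge0\}$ is unique and $L$-Lipschitz on some nonempty open set of data $(b,c)$, then $L\ge\sqrt m/2$.*

*Proof.* Near a generic point of that open set, the optimal basis $B$ is constant and $x_B=A_B^{-1}b$. So $L\ge1/\sigma_{\min}(A_B)$.

For fixed $B$, the eigenvalues of $\Gamma_B^T\Gamma_B$ have the Wishart density, proportional to

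$$\prod_ix_i^{-1/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|.$$

Translating every $x_i$ by $a>0$ shows that all eigenvalues exceed $a$ with probability at most $e^{-ma/2}$. Take $a=4N/m$ and sum over at most $2^N$ bases. With probability at least $1-e^{-N}$, every basis has $\sigma_{\min}(A_B)\le2/\sqrt m$. □

## 7. Conclusions

We gave a quantitative form of the passage from constraint nondegeneracy to strong regularity. We then showed that, in the smoothed model (1.4) under (A1)–(A3), its constants are independent of the order of the matrices, however degenerate the unperturbed problem may be. As a result, ADMM and PDHG have dimension-free linear rates on these problems. The proof rests on the eigenvalues of $\Pi'$ that lie strictly between $0$ and $1$, which have no counterpart in linear programming.

The results concern the perturbed problem, which has dense Gaussian noise and, for fixed $\delta$, a number of constraints proportional to $n^2$. We do not know the sharp dependence on $\delta$, nor whether a perturbation that preserves sparsity has the same effect.
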